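# Iterative Markovian Fitting without Endpoint Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that iterative Markovian fitting (IMF) finds the Schrödinger coupling even when every coupling has infinite cost. On any finite time grid with an interior point, for any noise level and any two Borel marginals, this coupling carries the only invariant measure of the iteration. The iterates converge to it in total variation in Cesàro mean, uniformly over starting couplings. No density, entropy or moment is assumed. A line-crossing identity shows that conditional residuals have finite variance under every invariant measure, which permits an entropy balance between infinite quantities. In continuous time, first moments suffice for weak Cesàro convergence. If the starting displacement has a second moment, the whole sequence converges for arbitrary marginals in both settings. Whole-sequence convergence without that moment remains open.

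## 1 Introduction

IMF joins the endpoints of a coupling by Brownian bridges, takes the Markov projection, and keeps the new endpoint coupling. It is the idealized algorithm behind Schrödinger bridge matching (Shi et al., 2023; Peluchetti, 2023; Gushchin et al., 2024). The standard convergence proofs follow a decreasing relative entropy, and they say nothing when that entropy is infinite. This already happens for a two-point source and a Cauchy target. From the independent coupling, the entropy is infinite at every iteration.

There is still a natural limit. The Schrödinger system has a unique solution for all marginals, even when no minimization problem selects it (Jamison, 1974; Ghosal et al., 2022). We ask whether IMF finds this solution. Without a finite entropy it is unclear even whether the iteration has other fixed points or cycles. For marginals of infinite mass, other fixed points do exist.

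For probability marginals and finite grids the answer is yes, with no further assumption. The Schrödinger coupling is the only fixed or periodic point. Averaged iterates converge to it in total variation, and so do the iterates themselves outside a set of iteration numbers of density zero.

The starting point is an idea of Han (2026): the entropy cost of a Markov projection is governed by conditional residuals, which can be square integrable when the endpoints have no mean. Han obtains the residual moments from an assumed displacement moment. We assume none, and show that stationarity of the iteration forces the residuals to have finite variance.

### 1.1 Related work

Table 1 lists the closest convergence results. Sokolov and Korotin (2025) prove an exponential rate on finite state spaces. Kholkin et al. (2026) study a bidirectional scheme, which reduces to IMF when started from a coupling of the prescribed marginals, and conjecture convergence in very general settings. We know of no earlier convergence result for IMF in the infinite-cost regime.

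**Table 1.** Convergence guarantees. $M_2$ is the second moment of the starting displacement.

| Result | Time set | Assumptions | Conclusion |
|---|---|---|---|
| Shi et al., Thm. 8; Peluchetti, Thm. 2 | continuous | finite relative entropy; regularity | KL convergence |
| Gushchin et al., Thm. 3.6 | finite grid | densities; finite entropy and second moments | KL convergence |
| Gentiloni Silveri et al. (2025) | continuous | strongly or weakly log-concave marginals; long horizon | exponential KL rate |
| Kholkin et al., Thm. 3.3 | both | bounded supports | weak convergence |
| Theorem 3.1 | finite grid | none | Cesàro convergence in total variation |
| Theorem 4.1 | continuous | first moments | weak Cesàro convergence |
| Theorem 5.1 | both | arbitrary marginals; $M_2<\infty$ | whole sequence converges |

Han (2026) analyzes Euler sampling of one projected bridge and does not study convergence of the iteration. We take three things from that paper: the use of residuals in place of endpoints, the description of the projection loss as conditional information about the source, and the one-time criterion for a Markov bridge mixture. Lemma B.2 adapts that criterion to our moment conditions.

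The other tools are classical. Lemma C.1 is due to Simons (1977). Lemma C.2 uses a Crofton formula (Santaló, 1976), in the manner of Hoeffding's (1940) covariance identity. Showing that an invariant measure has zero entropy production follows Holley's (1971) strategy for spin systems. The dissipation inequality (F.2) is a form of the Pythagorean identities of Shi et al.

## 2 Setting and Markovian fitting

Let $\mu,\nu$ be Borel probability measures on $\mathbb R^d$. Their couplings form a set $\Pi$, which is compact and metrizable in the weak topology. For $(X_0,X_1)\sim\pi$, put $U=X_1-X_0$ and $M_p=\mathbb E|U|^p$.

The reference process is Brownian motion with covariance $\varepsilon tI$, where $\varepsilon>0$. We rescale space so that $\varepsilon=1$; in the original units, $M_2$ below means $M_2/\varepsilon$. Let $k_t$ be the heat kernel. Exactly one $\pi^\star\in\Pi$ has the form
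$$
\pi^\star(dx,dy)=k_1(x,y)\,\alpha(dx)\,\alpha'(dy) \tag{1}
$$
with $\sigma$-finite $\alpha,\alpha'$ (Ghosal et al., 2022, Corollary 2.6; see also Jamison, 1974). We call it the Schrödinger coupling. It solves the entropic transport problem whenever that problem has finite value.

Let $P^\pi$ be the law of $X_t=X_0+tU+B_t$, where $B$ is an independent standard Brownian bridge. Write $\sigma_t^2=t(1-t)$. Given the endpoints $x,y$, the density of $X_t$ is
$$
w_t(z\mid x,y)=k_t(x,z)\,k_{1-t}(z,y)/k_1(x,y).
$$
Its unconditional law, and its density for $0<t<1$, are denoted by $\rho_t$. The Markov projection $Q^\pi$ has two versions.

* **Finite grid.** Fix $0=t_0<\dots<t_N=1$ with $N\ge2$. Then $Q^\pi$ is the Markov chain whose adjacent pairs $(X_{t_k},X_{t_{k+1}})$ have the same laws as under $P^\pi$.
* **Continuous time.** Assume $M_1<\infty$, and put $D_t=(X_1-X_t)/(1-t)$ and $b_t(X_t)=\mathbb E_{P^\pi}[D_t\mid X_t]$. Then $Q^\pi$ is the law of the solution of $dX_t=b_t(X_t)\,dt+dW_t$ with marginals $\rho_t$ (Lemma B.3).

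One IMF step is
$$
\Phi\pi=\operatorname{Law}_{Q^\pi}(X_0,X_1).
$$
It preserves both marginals. The source information at an interior time is the conditional mutual information
$$
J_t(\pi)=I_{P^\pi}(X_0;X_1\mid X_t).
$$

## 3 Arbitrary marginals on a finite grid

**Theorem 3.1 (No moments).** *Fix any finite grid with $N\ge2$ and any Borel probability measures $\mu,\nu$.*

1. *The point mass at $\pi^\star$ is the only $\Phi$-invariant probability measure on $\Pi$. In particular, $\Phi$ has no other fixed or periodic point.*
2. *As $n\to\infty$,*
$$
\sup_{\pi\in\Pi}\ \frac1n\sum_{k=1}^n\|\Phi^k\pi-\pi^\star\|_{\rm TV}\longrightarrow0. \tag{2}
$$

Stopping IMF at a uniformly random iteration in $\{1,\dots,n\}$ therefore gives vanishing expected error. Since (2) is uniform in the start, it also holds on every window of $n$ consecutive iterations.

### 3.1 Conditional residuals and the proof

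The proof has three steps. Draw $\pi$ from an invariant measure. The averaged laws of $P^\pi$ and $Q^\pi$ agree on adjacent pairs by construction, and on the endpoint pair by invariance.

First, let $\tau_k=t_{k+1}-t_k$ and consider the excess energy of a grid path over its chord,
$$
\mathcal B(x_0,\dots,x_N)=\sum_{k=0}^{N-1}\frac{|x_{k+1}-x_k|^2}{\tau_k}-|x_N-x_0|^2\ \ge0. \tag{3}
$$
Each term has the same law on both sides. This alone does not equate the expectations. With three or more nonintegrable terms, the mean of a sum is not determined by the laws of the terms (Simons, 1977). We write $\mathcal B$ as an integral of bounded, nonnegative crossing counts, and deduce that its mean under the projection equals the Brownian value $(N-1)d$. The Markov property then bounds the conditional variance of every step after the first.

Second, compare the log-probability of a quantized target given the source, before and after one iteration. These two variables have the same law but need not be integrable. The residual bound shows that their difference has an integrable negative part, so its mean is zero. That mean dominates the source information, up to a vanishing quantization error. The one-time criterion then gives $\pi=\pi^\star$.

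Third, uniqueness of the invariant measure gives weak Cesàro convergence. Near $\pi^\star$, the iteration acts on each source fiber almost as a fixed ergodic Markov kernel. This upgrades the convergence to total variation.

### 3.2 Two examples

Both examples have $d=1$ and hold on every finite grid.

**Example 3.2 (Infinite entropy along an orbit).** Let $\mu$ be uniform on $\{-1,1\}$ and let $\nu$ be standard Cauchy. Then $D_{\rm KL}(\Phi^n(\mu\otimes\nu)\,\|\,\pi^\star)=\infty$ for every $n$.

**Example 3.3 (A false fixed point at infinite mass).** Give $X_0$ Lebesgue measure. Independently, let $U$ be the sum of independent standard Cauchy and standard Gaussian variables. This coupling is fixed by $\Phi$ but does not have the form (1).

The second example resembles the power-law stationary states of inelastic gases (Ben-Naim and Machta, 2005). It shows that $\Phi\pi=\pi$ does not formally imply $P^\pi=Q^\pi$.

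## 4 Continuous time under a first moment

When both marginals are integrable, the drift $b_t$ is defined for every coupling. Let $d_{\rm BL}$ be the bounded Lipschitz distance.

**Theorem 4.1 (Integrable marginals).** *If $\mu$ and $\nu$ have finite first moments, both assertions of Theorem 3.1 hold for continuous-time IMF, with $d_{\rm BL}$ in place of total variation.*

Brownian paths have infinite excess energy, so this proof is different. We replace the quadratic cost by a Huber cost with threshold $V$. The resulting entropic cost is $O(V)$ after one iteration, and it decreases up to an error $O(V^{-1/6})$ per iteration.

## 5 Source information and the whole sequence

**Theorem 5.1 (Second displacement moment).** *Let $\pi$ be any Borel coupling with $M_2<\infty$. Use continuous time with any $t\in(0,1)$, or a finite grid with an interior grid time $t$. Then*
$$
\sum_{n\ge1}J_t(\Phi^n\pi)\le C_t\,(d+M_2), \tag{4}
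$$
*where $C_t$ depends only on $t$. Moreover $\Phi^n\pi\to\pi^\star$ weakly, and in total variation on a finite grid.*

The start may be singular, as for deterministically paired data, and neither endpoint needs a moment of any order.

## 6 The zero-noise case

Without noise, IMF becomes the reflow procedure of Liu et al. (2023), who show that it decreases convex displacement costs. The same Jensen argument applies to crossing counts.

Let $M_1<\infty$, $X_t=X_0+tU$ and $v_t(X_t)=\mathbb E[U\mid X_t]$. A *rectification* of $\pi$ is the endpoint law of any absolutely continuous process $Z$ with $\dot Z_t=v_t(Z_t)$ and with $Z_t$ distributed as $X_t$ for all $t$.

**Proposition 6.1.** *Along any sequence of rectifications, $\pi_n(\theta\cdot X_0\le a,\ \theta\cdot X_1\le a')$ is nondecreasing in $n$, for all $\theta\in\mathbb R^d$ and $a,a'\in\mathbb R$. Consequently the law of $X_t$ converges for every $t$.*

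## 7 Discussion

On finite grids, the Schrödinger coupling is the only stationary state of IMF whether or not it minimizes anything. Three questions remain open.

* When $M_2=\infty$, we do not exclude excursions away from $\pi^\star$ at a set of iterations of density zero.
* Continuous time is not covered when a marginal is nonintegrable and $M_2=\infty$.
* The limit (2) comes with no rate.

All results concern exact projections. Learning and simulation errors are not treated.

**Use of generative AI.** This paper was written by an AI system. Its proofs have not been externally reviewed.

## Appendix A. Notation and proof guide

We write $h$ for differential entropy and $H$ for discrete entropy. The variance of a vector is the trace of its covariance. The *truncation* $\pi^R$ is the image of $\pi$ when both endpoints are projected onto $[-R,R]^d$. It converges weakly to $\pi$, and it increases neither $I(X_0;X_1)$ nor any $|U_i|$.

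If $\xi$ takes values in $\delta\mathbb Z^d$ and $\zeta$ is any random vector, comparison with a discrete Gaussian gives
$$
H(\xi\mid\zeta)\le\lambda\,\mathbb E|\xi-\zeta|^2+C_{\lambda,\delta}\,d\qquad(\lambda>0). \tag{A.1}
$$

Appendix B collects continuity facts. Appendices C and D prove Theorem 3.1, Appendix E proves Theorem 4.1, and Appendix F proves Theorem 5.1. Appendix G treats the examples and Proposition 6.1.

## Appendix B. Continuity and the one-time criterion

**Lemma B.1 (Finite grids).** *Let $\pi_j\to\pi$ weakly, with marginals allowed to vary.*

1. *The laws of interior grid states and of adjacent interior pairs converge in total variation.*
2. *For every $z$, the law of $X_1$ given $X_{t_1}=z$ under $Q^{\pi_j}$ converges weakly.*
3. *$\Phi\pi_j\to\Phi\pi$ weakly, and $J_t(\pi)\le\liminf_j J_t(\pi_j)$ for every $t\in(0,1)$.*

*Proof.* Each density in part 1 is, at each point, the integral against $\pi_j$ of a bounded, continuous, positive function. The densities therefore converge pointwise to positive limits, and Scheffé's lemma applies. For the same reason, the $Q^{\pi_j}$-law of the later interior states given $X_{t_1}=z$ converges in total variation.

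The endpoint posterior $w_t(z\mid x,y)\,\pi_j(dx,dy)/\rho^{\pi_j}_t(z)$ converges weakly for each $z$. Taking $t=t_{N-1}$ proves part 2.

Under $Q^{\pi_j}$ the endpoints are independent given $X_{t_1}$, so the law of $(X_0,X_{t_1},X_1)$ converges weakly. Finally, $J_t(\pi)=D_{\rm KL}(P^\pi\|Q^\pi)$ on the grid $\{0,t,1\}$, and relative entropy is jointly lower semicontinuous. ∎

When $M_1<\infty$, define the backward residual and its conditional means under $P^\pi$:
$$
\bar D_t=\frac{X_t-X_0}{t}=U+\frac{B_t}t,\qquad \bar b_t(X_t)=\mathbb E[\bar D_t\mid X_t],\qquad \beta_t=\mathbb E[\bar D_t\mid X_t,X_1].
$$

**Lemma B.2 (One-time criterion, after Han).** *Let $\pi\in\Pi$ and $0<t<1$. If $J_t(\pi)=0$, or if $M_1<\infty$ and $\beta_t=\bar b_t(X_t)$ almost surely, then $\pi=\pi^\star$.*

*Proof.* If $J_t(\pi)=0$, then $w_t(z\mid x,y)\pi(dx,dy)$ is a product measure for some $z$. Dividing by $w_t$ gives the form (1).

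In the second case put $\alpha_y(dx)=\pi(dx\mid y)/k_1(x,y)$ and $f_y(z)=\int k_t(x,z)\,\alpha_y(dx)$. The density of $X_t$ given $X_1=y$ is $k_{1-t}(z,y)f_y(z)$, so $f_y$ is finite and positive. Up to a fixed Gaussian factor, $f_y$ is the Laplace transform of $e^{-|x|^2/2t}\alpha_y(dx)$. Hence it is smooth, and $\beta_t=-\nabla\log f_{X_1}(X_t)$. The hypothesis makes the functions $f_y$ proportional to one another for $\nu$-almost all $y$. By uniqueness of Laplace transforms the measures $\alpha_y$ are proportional, which again gives (1). ∎

**Lemma B.3 (Continuous time).** *If $M_1<\infty$, then $Q^\pi$ exists, is unique, and is Markov at interior times. Under $Q^\pi$, for $0\le s<u\le1$,*
$$
X_u-X_s=\xi+\xi',\qquad \|\xi\|_{L^p}\le(u-s)M_p^{1/p}\ \ (p=1,2),\qquad \|\xi'\|_{L^2}\le3\sqrt{d(u-s)}. \tag{B.1}
$$
*If $\pi_j\to\pi$ weakly with uniformly integrable displacements, then $b$ and $\bar b$ converge locally uniformly on $(0,1)\times\mathbb R^d$, and $\Phi\pi_j\to\Phi\pi$.*

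*Proof.* In the filtration enlarged by $X_1$, the bridge satisfies $dX_t=D_t\,dt+dW_t$, with $D_t=U-B_t/(1-t)$ and $\mathbb E\int_0^1|D_t|\,dt<\infty$. For an Itô process with integrable drift, the equation with the conditionally averaged drift has a weak solution with the same marginals (Brunick and Shreve, 2013, Corollary 3.7). This gives existence.

We have
$$
\rho_t(z)b_t(z)=\int\Big(U+\frac{x+tU-z}{1-t}\Big)w_t(z\mid x,y)\,\pi(dx,dy).
$$
For $t\in[\delta,1-\delta]$, the integrand and its $z$-gradient are continuous and bounded by $C_\delta(1+|U|)$. So $b$ is locally Lipschitz in $z$. Pathwise uniqueness on each such interval, with continuity of paths, gives uniqueness and the Markov property.

For (B.1), let $\xi$ be the time integral of the drift component $\mathbb E_{P^\pi}[U\mid X_t=\cdot\,]$ along the path. Use equality of marginals, Jensen's inequality, and $\|B_t/(1-t)\|_{L^2}\le\sqrt{d/(1-t)}$.

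The displayed formula, its analogue for $\bar b$, and Skorokhod representation give local uniform convergence. The limiting equation does not explode, so stopping and Gronwall's inequality give weak convergence of $(X_\delta,X_{1-\delta})$. By (B.1), the two remaining increments are $O(\sqrt\delta)$ in $L^1$, uniformly in $j$. ∎

## Appendix C. Invariant measures on a finite grid

**Lemma C.1 (Simons).** *If real random variables $A,A'$ have the same law and $(A-A')^-$ is integrable, then $\mathbb E(A-A')=0$.*

*Proof.* Equality of laws gives $\mathbb P(A'\le r<A)=\mathbb P(A\le r<A')$ for every $r$. Integrating in $r$ gives $\mathbb E(A-A')^+=\mathbb E(A-A')^-$. ∎

**Lemma C.2 (Crossing identity).** *Suppose two probability laws on $(\mathbb R^d)^{N+1}$ agree on every pair $(x_k,x_{k+1})$ and on $(x_0,x_N)$. Then $\mathcal B$ has the same mean in $[0,\infty]$ under both.*

*Proof.* Since $\mathcal B$ is a sum over coordinates, take $d=1$. For the line $t\mapsto a+ct$ define
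$$
\chi_{jk}=\big|\mathbf 1\{x_j>a+ct_j\}-\mathbf 1\{x_k>a+ct_k\}\big|,\qquad e_{a,c}=\sum_{k=0}^{N-1}\chi_{k,k+1}-\chi_{0N}.
$$
The triangle inequality gives $e_{a,c}\ge0$. Each term is bounded and depends on one of the listed pairs. Hence $e_{a,c}$ has the same mean under both laws.

Let $v_k=(x_{k+1}-x_k)/\tau_k$ and $\bar v=\sum_k\tau_kv_k=x_N-x_0$. Since $\int\chi_{jk}\,da=|x_k-x_j-c(t_k-t_j)|$,
$$
\int e_{a,c}\,da=\sum_k\tau_k|v_k-c|-|\bar v-c|.
$$
This vanishes for $|c|\ge R:=\max_k|v_k|$. For $|v|\le R$ we have $\int_{-R}^R|v-c|\,dc=R^2+v^2$. Therefore
$$
\iint e_{a,c}\,da\,dc=\sum_k\tau_kv_k^2-\bar v^2=\mathcal B.
$$
Tonelli's theorem finishes the proof. ∎

**Proof of Theorem 3.1, part 1.** Let $\Lambda$ be a $\Phi$-invariant probability measure on $\Pi$, and draw $\pi\sim\Lambda$. Given $\pi$, draw grid paths
$$
(x_0,\dots,x_N)\sim P^\pi,\qquad (x_0',\dots,x_N')\sim Q^\pi,\qquad\text{with }(x_0',x_1')=(x_0,x_1).
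$$
Subscripts here are grid indices. The coupling is possible because the first pairs have the same law. All conditional densities below are jointly Borel versions given $\pi$. We use two equalities in law:
$$
(\pi,x_k,x_{k+1})\overset{d}{=}(\pi,x'_k,x'_{k+1}),\qquad (\pi,x_0,x_N)\overset{d}{=}(\Phi\pi,x'_0,x'_N). \tag{C.1}
$$
The second follows from invariance of $\Lambda$.

*Step 1: residual variances.* Write $z=(x_1,\dots,x_{N-1})$, and define $z'$ in the same way. Under $P^\pi$, the density of $z$ given the endpoints is the Gaussian density
$$
w(z\mid x_0,x_N)=c_0\,e^{-\mathcal B(x_0,z,x_N)/2},
$$
where $c_0$ depends only on the grid and $d$. Its entropy is $h_0=-\log c_0+(N-1)d/2$, and $\mathcal B$ has mean $(N-1)d$ under it. By (C.1) and Lemma C.2,
$$
\mathbb E\,\mathcal B(x'_0,\dots,x'_N)=(N-1)d. \tag{C.2}
$$

Let $1\le k\le N-1$. In terms of the velocities of the primed path, $\mathcal B=\sum_j\tau_j|v'_j-\bar v'|^2$. Hence $\mathbb E|v'_k-v'_{k-1}|^2<\infty$. Given $(\pi,x_k')$, these two velocities are independent. If independent vectors have a square-integrable difference, each is square integrable, with variance at most the mean square of the difference. With (C.1), this gives
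$$
\mathbb E\operatorname{Var}(x_{k+1}\mid\pi,x_k)<\infty,\qquad 1\le k\le N-1. \tag{C.3}
$$

*Step 2: integrable transition terms.* Fix a dyadic $\delta\le1$. Round $x_N$ and $x_N'$ down to the lattice $\delta\mathbb Z^d$, and call the results $y$ and $y'$. For $k\le N-2$, let $p_k$ be the density of $x_{k+1}$ given $(\pi,x_k)$. Let $p_{N-1}$ be the mass function of $y$ given $(\pi,x_{N-1})$. Set
$$
r(z,y)=p_{N-1}(y\mid x_{N-1})\prod_{k=1}^{N-2}p_k(x_{k+1}\mid x_k).
$$
Each density $p_k$ is a mixture of Gaussians with variance $\tau_k(1-t_{k+1})/(1-t_k)>0$, so it is bounded by a constant. Its mean entropy is finite by (C.3) and the Gaussian maximum-entropy bound. The mean entropy of $p_{N-1}$ is finite by (C.3) and (A.1). Thus each factor of $r$ has an integrable logarithm. By (C.1),
$$
\mathbb E\log r(z,y)=\mathbb E\log r(z',y')\in\mathbb R. \tag{C.4}
$$

*Step 3: the entropy balance.* Given $(\pi,x_0)$, let $p$ and $q$ be the densities of $(z,y)$ and $(z',y')$ with respect to Lebesgue measure times counting measure. Use the same letters for their marginals and conditionals. Then $q(z,y)=p_0(x_1\mid x_0)\,r(z,y)$.

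Let $\ell(\pi,x,y)$ be the log-probability under $\pi$ that the rounded target equals $y$, given the source $x$. Then $\log p(y)=\ell(\pi,x_0,y)$ and $\log q(y')=\ell(\Phi\pi,x_0,y')$. These variables are almost surely finite, and they have the same law by (C.1). Since $x_1'=x_1$, the factor $p_0$ cancels from their difference:
$$
\log p(y)-\log q(y')=\log\frac{p(z,y)}{q(z,y)}+\log\frac{r(z,y)}{r(z',y')}-\log p(z\mid y)+\log q(z'\mid y'). \tag{C.5}
$$
Each of the four terms has an integrable negative part, and their means are bounded as follows.

* The first is a log-likelihood ratio. By the chain rule, its mean is at least $\int I_{P^\pi}(x_0;y\mid x_{N-1})\,\Lambda(d\pi)$.
* The second has mean zero by (C.4).
* The density $p(\cdot\mid y)$ is a mixture of translates of $w$. So the third term is at least $-\log c_0$, and its mean is at least $h_0$ by concavity of entropy.
* The fourth equals
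$$
\log\frac{q(z'\mid y')}{w(z'\mid x_0,y')}+\log c_0-\tfrac12\mathcal B(x_0,z',y').
$$
The log-likelihood ratio has nonnegative mean. Since $\sqrt{\mathcal B}$ is a seminorm, rounding changes it by at most $C\delta$. By (C.2), the fourth term has mean at least $-h_0-C\delta$, where $C$ depends only on the grid and $d$.

Lemma C.1 shows that (C.5) has mean zero. Hence
$$
\int I_{P^\pi}(x_0;y\mid x_{N-1})\,\Lambda(d\pi)\le C\delta.
$$
As $\delta\downarrow0$ through dyadic values, the integrand increases to $J_{t_{N-1}}(\pi)$. So $J_{t_{N-1}}=0$ holds $\Lambda$-almost surely, and Lemma B.2 gives $\Lambda=\delta_{\pi^\star}$.

A continuous map of a compact metric space has at least one invariant probability measure. Thus $\delta_{\pi^\star}$ is invariant, and $\Phi\pi^\star=\pi^\star$. ∎

## Appendix D. From weak convergence to total variation

**Lemma D.1.** *On a finite grid, for every $\eta>0$ there are an integer $l$ and a weak neighborhood $O$ of $\pi^\star$ in $\Pi$ such that $\|\Phi^l\gamma-\pi^\star\|_{\rm TV}\le\eta$ for all $\gamma\in O$.*

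*Proof.* Let $m^\pi$ be the law of $(X_0,X_{t_1})$ under $P^\pi$. These laws form a tight family and are bounded by $C\,\mu\otimes\mathrm{Leb}$. Consequently,
$$
0\le f_j\le1\ \text{ and }\ f_j\to0\ \ \mu\otimes\mathrm{Leb}\text{-a.e.}\quad\Longrightarrow\quad\sup_{\pi\in\Pi}\int f_j\,dm^\pi\to0. \tag{D.1}
$$
Let $T^\pi$ be the kernel that keeps $x$ and moves $z$ according to the density
$$
z'\mapsto\int w_{t_1}(z'\mid x,y)\,Q^\pi(X_1\in dy\mid X_{t_1}=z).
$$
Then $m^{\Phi\pi}=m^\pi T^\pi$. Write $m^\star$ and $T^\star$ for these objects at $\pi^\star$.

Let $\gamma\to\pi^\star$. Then $\Phi^i\gamma\to\pi^\star$ for each fixed $i$. By Lemma B.1 and Scheffé's lemma, $T^{\Phi^i\gamma}(x,z;\cdot)\to T^\star(x,z;\cdot)$ in total variation at each $(x,z)$. Telescoping and (D.1) give, for fixed $l$,
$$
\|m^{\Phi^l\gamma}-m^\gamma(T^\star)^l\|_{\rm TV}\to0.
$$

For $\mu$-almost every $x$, the kernel $T^\star$ has a positive density in $z'$ and the invariant law $m^\star(\cdot\mid x)$. A chain with mutually equivalent transition laws and an invariant probability converges to it in total variation from every point (Doob, 1948). Every $m^\gamma$ has first marginal $\mu$, so (D.1) gives
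$$
\sup_{\gamma\in\Pi}\|m^\gamma(T^\star)^l-m^\star\|_{\rm TV}\to0\qquad(l\to\infty).
$$

Thus the first pair law of $\Phi^l\gamma$ is arbitrarily close to that of $\pi^\star$, if we take $l$ large and then $\gamma$ near $\pi^\star$. Reversing time gives the same for the last pair. Lemma B.1 covers the interior pairs. The total variation distance between two Markov chains is at most twice the sum of the distances between their adjacent pair laws. This bounds $\|\Phi^{l+1}\gamma-\pi^\star\|_{\rm TV}$. ∎

**Proof of Theorem 3.1, part 2.** Take any starting couplings $\gamma_n$. By continuity of $\Phi$, every limit point of $n^{-1}\sum_{k<n}\delta_{\Phi^k\gamma_n}$ is invariant, so it equals $\delta_{\pi^\star}$. The fraction of the first $n$ iterates outside $O$ therefore tends to zero, uniformly in the start. By Lemma D.1, the upper limit of the left side of (2) is at most $\eta$, which is arbitrary. ∎

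## Appendix E. Proof of the continuous-time theorem

Constants $C$ in this appendix depend only on $d$ and on upper bounds for the first moments of the marginals. We drop the superscript from $P^\pi$ and $Q^\pi$.

Let $L$ be the coordinatewise Huber function with threshold $V$. That is, $L(0)=0$ and $\nabla L$ is the projection onto $[-V,V]^d$. It is convex with a 1-Lipschitz gradient, so
$$
\operatorname{Br}(v,v'):=L(v)-L(v')-\nabla L(v')\cdot(v-v')\ \ge\ \tfrac12|\nabla L(v)-\nabla L(v')|^2. \tag{E.1}
$$
Also $\Delta L(v)\ge d\,\mathbf 1\{|v|\le V\}$ almost everywhere. Put
$$
F_V(\pi)=I_\pi(X_0;X_1)+\mathbb E_\pi L(U).
$$

### E.1 Entropy estimates for compact support

Assume that $\pi$ has compact support. On compact subintervals of $(0,1)$, the drift is then linear plus a bounded function with bounded derivatives of all orders. The transition densities are smooth and positive, with Gaussian bounds. This justifies the differentiations and integrations by parts below.

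Let $g_t=\nabla\log\rho_t(X_t)$. Under $P$ it equals $-\mathbb E[B_t\mid X_t]/\sigma_t^2$. Hence
$$
\bar b_t=b_t-g_t,\qquad \mathbb E|g_t|^2\le d\sigma_t^{-2},\qquad \mathbb E|g_t|^4\le C\sigma_t^{-4},\qquad \mathbb E(|b_t|+|g_t|)\le C\sigma_t^{-1}.
$$
Here and below, the drifts are evaluated at $X_t$. For $0<s<t$, let $\tilde g_t$ be the score of $X_t$ given $X_s$ under $Q$. With $a_t=\mathbb E\operatorname{div}b_t$, the Fokker–Planck equation gives
$$
\partial_t h(\rho_t)=a_t+\tfrac12\mathbb E|g_t|^2,\qquad \partial_t h_Q(X_t\mid X_s)=a_t+\tfrac12\mathbb E_Q|\tilde g_t|^2. \tag{E.2}
$$

Set $\mathcal N_t=\exp(2h_Q(X_t\mid X_s)/d)$. Stam's (1959) inequality says that a density with entropy $h$ has Fisher information at least $2\pi e\,d\,e^{-2h/d}$. With Jensen's inequality, it gives $\mathcal N_t'\ge(2/d)a_t\mathcal N_t+2\pi e$. Therefore
$$
\mathcal N_u\ge2\pi e\int_s^u\exp\Big(\frac2d\int_t^ua_r\,dr\Big)dt.
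$$
Substituting for $a_r$ from the first identity in (E.2) yields
$$
I_Q(X_s;X_u)+\frac d2\log\big(2\pi e(u-s)\big)\le\max_{s\le t\le u}h(\rho_t)+\frac d2\int_s^u\sigma_t^{-2}\,dt. \tag{E.3}
$$

We also need a small-signal bound. If $G$ is an independent standard Gaussian and $m=\mathbb E|\xi|\le1/2$, then
$$
h(\xi+G)-h(G)\le Cm\log(e/m). \tag{E.4}
$$
Indeed, the left side is at most $\mathbb E\,D_{\rm KL}(N(\xi,I)\|f)$ for any density $f$. Take for $f$ the mixture of $N(0,I)$, with weight $1-m$, and the density proportional to $e^{-|z|}$, with weight $m$. The divergence is at most $|\xi|/2+2m$ when $|\xi|\le1$. Otherwise it is at most $C+|\xi|+\log(1/m)$, and this case has probability at most $m$.

### E.2 Approximate dissipation

**Proposition E.1.** *For compactly supported $\pi$ and $V\ge C$,*
$$
F_V(\Phi\pi)+\mathcal D\le F_V(\pi)+CV^{-1/6},\qquad \mathcal D:=\int_{1/4}^{3/4}\mathbb E_P\operatorname{Br}(\beta_t,\bar b_t)\,dt.
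$$

*Proof.* Put $s=V^{-4/3}$, $s'=s+V^{-5/3}\le1/4$ and $u=1-s$. For $t>s$ define $A_t=(X_t-X_s)/(t-s)$ and
$$
\Psi(t)=I_Q(X_s;X_t)+(t-s)\,\mathbb E_QL(A_t)+\frac d2\log\big(2\pi(t-s)\big).
$$

*Step 1: the projected process.* By (E.2) and Itô's formula, applied after mollifying $L$,
$$
\Psi'(t)=\mathbb E_Q\Big[\tfrac12|g_t|^2-\tfrac12|\tilde g_t|^2+L(b_t)-\operatorname{Br}(b_t,A_t)+\frac{\Delta L(A_t)+d}{2(t-s)}\Big].
$$
By (E.1),
$$
\tfrac12|\tilde g_t|^2+\operatorname{Br}(b_t,A_t)\ge\tilde g_t\cdot\big(\nabla L(b_t)-\nabla L(A_t)\big).
$$
Use $\mathbb E_Q[\tilde g_t\mid X_t]=g_t$ on the first product and integrate the second by parts. The right side then has mean $\mathbb E[g_t\cdot\nabla L(b_t)]+\mathbb E_Q\Delta L(A_t)/(t-s)$.

By convexity, $L(b)-g\cdot\nabla L(b)\le L(b-g)$. When $|b|+|g|\le V$, the gap is exactly $|g|^2/2$. It follows that
$$
\Psi'(t)\le\mathbb E L(\bar b_t)+e_1(t)+e_2(t), \tag{E.5}
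$$
where
$$
e_1(t)=\tfrac12\mathbb E\big[|g_t|^2;\ |b_t|+|g_t|>V\big],\qquad e_2(t)=\frac{d}{2(t-s)}\,Q(|A_t|>V).
$$

*Step 2: the bridge mixture.* Since $\bar b_t=\mathbb E_P[\beta_t\mid X_t]$,
$$
\mathbb EL(\bar b_t)=\mathbb E_PL(\beta_t)-\mathbb E_P\operatorname{Br}(\beta_t,\bar b_t).
$$
Let $\hat g_t$ be the score of $X_t$ given $X_1$ under $P$. Then $\beta_t=D_t-\hat g_t$, so
$$
L(\beta_t)\le L(D_t)-\hat g_t\cdot\nabla L(D_t)+\tfrac12|\hat g_t|^2.
$$
We use three facts:
$$
\mathbb E_PL(D_t)\le\mathbb E_\pi L(U)+\frac{td}{2(1-t)},\qquad \mathbb E_P[\hat g_t\cdot\nabla L(D_t)]=\frac{\mathbb E_P\Delta L(D_t)}{1-t},
$$
$$
\partial_th_P(X_t\mid X_1)=\tfrac12\mathbb E_P|\hat g_t|^2-\frac d{1-t}. \tag{E.6}
$$
The first holds because $B_t$ is centered and independent of $U$. The second is integration by parts. The third is the entropy identity for the drift $(X_1-z)/(1-t)$. With $e_3(t)=d\,P(|D_t|>V)/(1-t)$, they give
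$$
\mathbb EL(\bar b_t)+\mathbb E_P\operatorname{Br}(\beta_t,\bar b_t)\le\mathbb E_\pi L(U)+\frac{td}{2(1-t)}+\partial_th_P(X_t\mid X_1)+e_3(t). \tag{E.7}
$$

*Step 3: the error terms.* The Cauchy–Schwarz and Markov inequalities, with (B.1), give
$$
e_1\le CV^{-1/2}\sigma_t^{-5/2},\qquad e_2\le CV^{-1}(t-s)^{-3/2},\qquad e_3\le CV^{-1}(1-t)^{-3/2}.
$$
Each has integral at most $CV^{-1/6}$ over $[s',u]$. Integrating (E.5) and (E.7) gives
$$
\begin{aligned}
\Psi(u)+\mathcal D\le{}&\ \mathbb E_\pi L(U)+\big[\Psi(s')-h_P(X_{s'}\mid X_1)\big]\\
&+\Big[h_P(X_u\mid X_1)-\frac d2\big(u+\log(1-u)\big)\Big]+CV^{-1/6}.
\end{aligned} \tag{E.8}
$$

*Step 4: the two brackets.* We have $X_u=X_1-(1-u)U+B_u$. By (E.4),
$$
h_P(X_u\mid X_1)\le\frac d2\log\big(2\pi e\,u(1-u)\big)+CV^{-1/6}.
$$
Since $1-u+\log u\le0$, the second bracket is at most $\frac d2\log2\pi+CV^{-1/6}$.

For the first bracket, split $A_{s'}$ into its Brownian and drift parts. Since $L(v)\le|v|^2/2$ and $L$ is $V\sqrt d$-Lipschitz,
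$$
(s'-s)\,\mathbb E_QL(A_{s'})\le\frac d2+CV(s'-s).
$$
With (E.3), this gives $\Psi(s')\le\max_{s\le t\le s'}h(\rho_t)+CV^{-1/6}$. For $t\in[s,s']$, identity (E.6) gives $h_P(X_t\mid X_1)\le h_P(X_{s'}\mid X_1)+C(s'-s)$. Finally,
$$
h(\rho_t)-h_P(X_t\mid X_1)=I_P(X_t;X_1)\le I_\pi(X_0;X_1)+I_P(X_t;X_1\mid X_0),
$$
and the last term is at most $CV^{-1/6}$ by (E.4). So the first bracket is at most $I_\pi(X_0;X_1)+CV^{-1/6}$.

*Step 5: the endpoints.* The Markov property gives $I_Q(X_0;X_1)\le I_Q(X_s;X_u)$. Convexity gives $L(X_u-X_s)\le(u-s)L(A_u)$. By (B.1), under $Q$ we have $U=X_u-X_s+\xi+\xi'$ with $\mathbb E|\xi|\le Cs$ and $\|\xi'\|_{L^2}\le C\sqrt s$. Also $\mathbb E_Q|\nabla L(U)|^2\le V\sqrt d\,\mathbb E_Q|U|\le CV$. Hence
$$
\mathbb E_QL(U)-\mathbb E_QL(X_u-X_s)\le\mathbb E_Q[\nabla L(U)\cdot(\xi+\xi')]\le CVs+C\sqrt{Vs}\le CV^{-1/6}.
$$
Thus $F_V(\Phi\pi)+\frac d2\log2\pi\le\Psi(u)+CV^{-1/6}$. Insert this and Step 4 into (E.8). ∎

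### E.3 Proof of Theorem 4.1

Define
$$
\Gamma(\pi)=\int_{1/4}^{3/4}\mathbb E_P|\beta_t-\bar b_t|\,dt=\sup_\phi\int_{1/4}^{3/4}\mathbb E_P\big[(\bar D_t-\bar b_t)\cdot\phi(t,X_t,X_1)\big]dt.
$$
The supremum is over continuous, compactly supported $\phi$ with $|\phi|\le1$. The displacements of all couplings in $\Pi$, and of their truncations, are uniformly integrable. On this family, Lemma B.3 shows that $\Phi$ is continuous and $\Gamma$ is lower semicontinuous. Uniform integrability also gives
$$
\theta_V:=\sup_{\pi\in\Pi}\ \sup_{1/4\le t\le3/4}\mathbb E\big(|U|+|B_t|/t-V\big)^+\longrightarrow0\qquad(V\to\infty).
$$
The function $|v-\nabla L(v)|$ is convex and at most $(|v|-V)^+$. By (E.1), Jensen's inequality and Cauchy–Schwarz, $\Gamma\le\sqrt{\mathcal D}+\theta_V$.

Apply Proposition E.1 to $\pi^R$. Since $F_V(\pi^R)\le F_V(\pi)$, lower semicontinuity gives, for every $\pi\in\Pi$,
$$
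F_V(\Phi\pi)+\big((\Gamma(\pi)-\theta_V)^+\big)^2\le F_V(\pi)+CV^{-1/6}. \tag{E.9}
$$
Now use (E.3) on $[1/4,3/4]$, the bound $h(\rho_t)\le C+\mathbb E|X_t|$, and the same approximation. They give $I_{\Phi\pi}(X_0;X_1)\le C$, so $0\le F_V(\Phi\pi)\le CV$. Summing (E.9) along an orbit yields
$$
\frac1n\sum_{k=1}^n\Gamma(\Phi^k\pi)\le\theta_V+C\sqrt{V/n+V^{-1/6}}.
$$
With $V=\sqrt n$, the right side tends to zero, uniformly in $\pi$.

By Lemma B.2, $\Gamma$ is positive on $\Pi\setminus\{\pi^\star\}$. By lower semicontinuity and compactness, it is bounded away from zero outside each neighborhood of $\pi^\star$. This proves (2) for $d_{\rm BL}$. Integrating that limit against an invariant measure $\Lambda$ gives $\int d_{\rm BL}(\pi,\pi^\star)\,\Lambda(d\pi)=0$. An invariant measure exists by continuity of $\Phi$, so part 1 follows. ∎

## Appendix F. Proof under a second displacement moment

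Assume first that $\pi$ has compact support. For a path law $S$ and $s<u$, define
$$
K^+_{s,u}(S)=\mathbb E_S\,D_{\rm KL}\big(S(X_u\in\cdot\mid X_s)\,\|\,N(X_s,(u-s)I)\big).
$$
Define $K^-_{s,u}(S)$ by exchanging $X_s$ and $X_u$. For $S$ equal to $P^\pi$ or $Q^\pi$, put
$$
\mathcal G(S)=h(\rho_t)+K^+_{0,t}(S)+K^-_{t,1}(S).
$$
Also put $F(\pi)=I_\pi(X_0;X_1)-\mathbb E_\pi\log k_1(X_0,X_1)$.

*Step 1: dissipation.* Compute the entropy of $(X_0,X_t,X_1)$ under $S$ relative to the finite measure $k_t(x,z)k_{1-t}(z,y)\,\mu(dx)\,dz\,\nu(dy)$. Conditioning on $X_t$, or instead on the endpoints, gives
$$
\mathcal G(S)+I_S(X_0;X_1\mid X_t)=F(S_{01})+\mathbb E_S\,D_{\rm KL}\big(S(X_t\in\cdot\mid X_0,X_1)\,\|\,w_t(\cdot\mid X_0,X_1)\big), \tag{F.1}
$$
where $S_{01}$ is the endpoint law. The last term vanishes for $P^\pi$, and the conditional information vanishes for $Q^\pi$.

We claim that $\mathcal G(Q^\pi)\le\mathcal G(P^\pi)$. Between two times $s<u<1$ of the time set, $P^\pi$ has Brownian bridges. So $K^+_{s,u}(P^\pi)$ is its path entropy on $[s,u]$ relative to Brownian motion started from $\rho_s$. The projection replaces each transition kernel, or the drift, by its conditional average given the current state. By convexity, with the chain rule or Girsanov's formula, this does not increase that entropy. Data processing then gives $K^+_{s,u}(Q^\pi)\le K^+_{s,u}(P^\pi)$.

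On a finite grid, time reversal gives the same inequality for $K^-_{t,1}$. In continuous time, $K^-_{t,u}-K^+_{t,u}=h(\rho_u)-h(\rho_t)$ under both laws. Hence
$$
K^-_{t,u}(Q^\pi)\le K^-_{t,u}(P^\pi)\le K^-_{t,1}(P^\pi).
$$
The last step is the chain rule and convexity for the reversed bridge mixture. Letting $u\uparrow1$ and using lower semicontinuity proves the claim. With (F.1),
$$
\mathcal G(P^{\Phi\pi})+J_t(\Phi\pi)=F(\Phi\pi)\le\mathcal G(Q^\pi)\le\mathcal G(P^\pi). \tag{F.2}
$$

*Step 2: cancelling the source entropy.* Let $[x]$ denote rounding down to $\mathbb Z^d$. Convexity and the Gaussian KL formula give $K^+_{0,t}(P^\pi)+K^-_{t,1}(P^\pi)\le M_2/2+C_td$. Also
$$
h(\rho_t)\le H([X_t])\le H([X_0])+H([X_t]\mid[X_0]).
$$
By (A.1),
$$
\mathcal G(P^\pi)\le H([X_0])+C_t(d+M_2).
$$

For any coupling $\gamma$ of the same marginals, drop the nonnegative term $K^-_{t,1}$ to obtain
$$
\mathcal G(P^\gamma)\ge I(X_0;X_t)+\frac{\mathbb E|X_t-X_0|^2}{2t}+\frac d2\log(2\pi t).
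$$
Here $I(X_0;X_t)\ge H([X_0])-H([X_0]\mid X_t)$. By (A.1) with $\lambda=1/(4t)$, the conditional entropy is at most $\mathbb E|X_t-X_0|^2/(2t)+C_td$. So $\mathcal G(P^\gamma)\ge H([X_0])-C_td$.

The term $H([X_0])$ depends only on $\mu$, so it cancels when (F.2) is summed along the orbit. This proves (4) for compact support.

*Step 3: general couplings.* For each fixed $n$, $\Phi^n\pi^R\to\Phi^n\pi$ by Lemma B.1 or B.3. In continuous time, (B.1) shows that one iteration increases $\sqrt{M_2}$ by at most $3\sqrt d$, which supplies the required uniform integrability. Lower semicontinuity of $J_t$ extends (4) to $\pi$.

In particular, $J_t(\Phi^n\pi)\to0$. Every limit point of the orbit therefore has $J_t=0$, and equals $\pi^\star$ by Lemma B.2. On a finite grid, Lemma D.1 gives convergence in total variation. ∎

## Appendix G. The examples and the zero-noise case

**Example 3.2.** By symmetry, $\pi^\star(X_0=-1\mid X_1=y)=1/(1+e^{2y})$. Call $\pi$ *balanced* if $\pi(X_0=-1\mid X_1=y)\to1/2$ as $y\to+\infty$. For a balanced coupling, the conditional relative entropy to $\pi^\star$ grows linearly in $y$, so its Cauchy mean is infinite. The independent coupling is balanced. It remains to show that $\Phi$ preserves this property.

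The Cauchy density $f$ satisfies $f(y+r)/f(y)\to1$ as $y\to\infty$, and $f(y+r)/f(y)\le2(1+r^2)$. For balanced $\pi$, dominated convergence therefore gives $P^\pi(X_0=-1\mid X_{t_1}=z)\to1/2$ as $z\to+\infty$. Each backward grid transition multiplies the state by $t_k/t_{k+1}$, then adds a bounded term and a Gaussian. So under $Q^\pi$, given $X_1=y\to+\infty$, the state $X_{t_1}$ tends to $+\infty$ in probability. Thus $\Phi\pi$ is balanced.

**Example 3.3.** By translation invariance, the law of a grid increment does not depend on the current position. With $K$ standard Cauchy, that law is
$$
\tau_kU+N\big(0,\tau_k(1-\tau_k)\big)\overset d=\tau_kK+N(0,\tau_k).
$$
The projection makes the increments independent. Since $\sum_k\tau_k=1$, their sum again has the law of $U$.

Let $f_U$ be the density of $U$. The form (1) would make $f_U(y-x)/k_1(x,y)$ a product function, and hence an exponential in $y-x$. This contradicts the polynomial tail of $f_U$.

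**Proof of Proposition 6.1.** Let $\phi$ be smooth, bounded and nondecreasing, and put $\zeta_t(z)=\theta\cdot z-(1-t)a-ta'$. Equality of marginals and Jensen's inequality give
$$
\begin{aligned}
\mathbb E|\phi(\zeta_1(Z_1))-\phi(\zeta_0(Z_0))|
&\le\int_0^1\mathbb E\big[\phi'(\zeta_t(X_t))\,|\theta\cdot v_t(X_t)-a'+a|\big]dt\\
&\le\int_0^1\mathbb E\big[\phi'(\zeta_t(X_t))\,|\theta\cdot U-a'+a|\big]dt\\
&=\mathbb E|\phi(\zeta_1(X_1))-\phi(\zeta_0(X_0))|.
\end{aligned}
$$
The equality holds because $\zeta_t(X_t)$ is affine in $t$.

Let $\phi\to\mathbf 1_{(0,\infty)}$ pointwise and boundedly. Then rectification does not increase the probability that exactly one of the events $\{\theta\cdot X_0\le a\}$ and $\{\theta\cdot X_1\le a'\}$ occurs. The marginals are fixed, so it does not decrease the probability that both occur.

These monotone distribution functions have fixed marginals, so the law of $(\theta\cdot X_0,\theta\cdot X_1)$ converges for every $\theta$. Hence so does the law of $\theta\cdot X_t$. Tightness and the Cramér–Wold theorem give convergence of the law of $X_t$. ∎
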